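\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lspan}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pic}{Pic}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\def\bbZ{\mathbb Z}
\def\bbR{\mathbb R}
\def\bbC{\mathbb C}
\def\bbT{\mathbb T}
\def\bbP{\mathbb P}
\def\calF{\mathcal F}
\def\calH{\mathcal H}
\def\calB{\mathcal B}

\begin{document}

\title[Linear Phaseless Sampling and Theta Functions]{Linear Phaseless Sampling in Shift-Invariant Spaces and Theta Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the shift-invariant spaces in which $|f|^2$ can be recovered linearly from its values on a periodic set.
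For a class of real generators on $\bbR^d$ which contains the Wiener amalgam space and the sinc function, such a formula exists if and only if the Zak transform of the generator is a finite expression in exponentials and Riemann theta functions.
For exponentially decaying generators on the line, we show that the critical density of stable linear recovery equals an explicit rank, so it is an integer or infinite.
If the shifts of the generator have no common zero, this density is at least two. It equals two only for the linear B-spline, the Gaussians, and explicit modifications of them.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

This paper is concerned with the following question. In which shift-invariant spaces can the intensity $|f|^2$ of every complex function be reconstructed from phaseless samples by a linear formula?

Recovery from the moduli of frame coefficients goes back to Balan, Casazza and Edidin \cite{BCE}.
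Phaseless sampling of real functions has been studied for bandlimited functions \cite{Th}, for compactly supported generators \cite{CCSW,CJS,Sun1}, and for generators of Gaussian type \cite{Gr,Ro}.
For complex functions the phase is in general not determined \cite{CW,Gr,Sun2}, and phase retrieval in infinite dimensions is never uniformly stable \cite{CCD}.

Sun \cite{Sun2} avoided both difficulties by recovering $|f|^2$ instead of $f$.
For complex splines of degree $m$ on an interval, he characterized the sequences which admit a formula
\begin{equation}\label{eq:lin}
 |f(x)|^2=\sum_{\lambda\in E}|f(\lambda)|^2S_\lambda(x),
\end{equation}
and found that $m+1$ samples per unit length are needed.
Formulas of this type also underlie the sharp sampling theorems of Thakur \cite{Th} and Gr\"ochenig \cite{Gr}.
However, they hold for different reasons, and they do not hold in every space.

For a real function $\phi$ on $\bbR^d$, let $W(\phi)$ be the space of finite sums $\sum_{n\in\bbZ^d}c_n\phi(\cdot-n)$ with complex coefficients. By polarization, the linear span of $|W(\phi)|^2=\{|f|^2:\,f\in W(\phi)\}$ is the span of the integer shifts of the products
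\[
 \rho_l(x)=\phi(x)\phi(x+l),\qquad l\in\bbZ^d .
\]

\begin{Example}\label{ex:1}\upshape
If $\phi$ has compact support, only finitely many $\rho_l$ are nonzero.
If $\phi$ is bandlimited, all $\rho_l$ are bandlimited to one bounded set.
If $\phi(x)=e^{-x^2}$, every $\rho_l$ is a multiple of a shift of $\rho_0$ or $\rho_1$.
In contrast, for $\phi(x)=e^{-x^4}$ we have
\[
 \phi(x+l)\phi(x-l)=e^{-2l^4}e^{-2x^4-12l^2x^2}.
\]
These products become arbitrarily narrow, and we shall see that no sequence of finite density gives a stable formula \eqref{eq:lin}.
\end{Example}

We find all generators for which \eqref{eq:lin} is possible on a periodic set.
Let $\bbT^d=\bbR^d/\bbZ^d$ and $Q=(0,1)^d$, and write the Zak transform as
\[
 Z\phi(x,\xi)=\sum_{n\in\bbZ^d}\phi(x+n)e^{2\pi i n\cdot\xi}.
\]

\begin{Definition}
A function $\phi:\bbR^d\to\bbR$ is \emph{admissible} if, for every $x$, the sequence $(\phi(x+n))_n$ is in $\ell^2$ and the function $Z\phi(x,\cdot)$ is continuous or nonzero almost everywhere.

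A countable set $E\subset\bbR^d$ is a \emph{linear sampling sequence} for $|W(\phi)|^2$ if there are functions $S_\lambda$ such that $(S_\lambda(x))_{\lambda\in E}\in\ell^2$ for every $x$ and \eqref{eq:lin} holds for all $f\in W(\phi)$ and $x\in\bbR^d$.
It is \emph{stable} if the $S_\lambda$ can be chosen with $\sup_x\sum_\lambda|S_\lambda(x)|<\infty$.

The \emph{rank} of $\phi$ is
\[
 r(\phi)=\sup_{s\in\bbT^d}\ \rank\big[Z\rho_l(x,s)\big]_{x\in\bbR^d,\ l\in\bbZ^d}.
\]
\end{Definition}

Every $\phi$ with $\sum_n|\phi(x+n)|<\infty$ for all $x$ is admissible, and so is the sinc function. Neither smoothness of $\phi$ nor stability of its shifts is assumed.

For a symmetric $g\times g$ matrix $\tau$ with positive definite imaginary part, the Riemann theta function is
\[
 \theta(w)=\theta(w;\tau)=\sum_{k\in\bbZ^g}e^{\pi i k^t\tau k+2\pi i k^tw},\qquad w\in\bbC^g .
\]
Our main result is the following.

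\begin{Theorem}\label{thm:main}
For an admissible function $\phi$ on $\bbR^d$, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] For some finite set $\Gamma$, $\Gamma+\bbZ^d$ is a linear sampling sequence for $|W(\phi)|^2$.
\item[(ii)] $r(\phi)<\infty$.
\item[(iii)] There are a Riemann theta function $\theta$ on some $\bbC^g$, a complex $g\times d$ matrix $v$, points $w_1,\dots,w_p\in\bbC^g$ and measurable functions $b_1,\dots,b_p$ on $Q$ such that, for every $x\in\bbR^d$,
\begin{equation}\label{eq:theta}
 Z\phi(x,\xi)=e^{\alpha(x)\cdot\xi}\sum_{j=1}^p a_j(x)\,b_j(\xi)\,\theta\big(w(x)+w_j+v\xi\big)\quad\text{for a.e. }\xi\in Q,
\end{equation}
with some $\alpha(x)\in\bbC^d$, $w(x)\in\bbC^g$ and $a_j(x)\in\bbC$.
\end{enumerate}
\end{Theorem}

The three ingredients of \eqref{eq:theta} correspond to the three positive cases of Example~\ref{ex:1}.
For a compactly supported generator, $Z\phi$ is a finite sum $\sum a_j(x)b_j(\xi)$ on $[0,1)^d\times Q$.
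For the sinc function, $Z\phi(x,\xi)=e^{-2\pi ix\xi}$ when $|\xi|<1/2$.
For $\phi(x)=e^{-\pi x^2}$, $Z\phi(x,\xi)=e^{-\pi x^2}\theta(ix+\xi;i)$.
The theorem says that there is no fourth mechanism, provided that theta functions of several variables are allowed.
These arise, for instance, from
\[
 \phi(x)=\sum_{k\in\bbZ^{g-d}}e^{-\pi (x,k)^tM(x,k)},
\]
where $M$ is a positive definite $g\times g$ matrix. Here $Z\phi(x,\xi)$ equals $\theta(iM(x,0)+(\xi,0);iM)$ times a function of $x$.

For exponentially decaying generators on the line, the rank is the exact sampling rate, and nonperiodic sequences do no better. Let $D^-(E)$ denote the lower Beurling density of $E$.

\begin{Theorem}\label{thm:density}
Let $\phi\ne0$ be a continuous real function on $\bbR$ with $|\phi(x)|\le Ce^{-\delta|x|}$ for some $\delta>0$.
\begin{enumerate}
\item[(i)] Every stable linear sampling sequence $E$ for $|W(\phi)|^2$ satisfies $D^-(E)\ge r(\phi)$.
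\item[(ii)] If $r(\phi)<\infty$, then for every $\varepsilon>0$ there is a periodic stable linear sampling sequence of density at most $r(\phi)+\varepsilon$, with $|S_\lambda(x)|\le C'e^{-\delta'|x-\lambda|}$ for some $C',\delta'>0$.
\end{enumerate}
In particular, stable linear recovery at a finite density is possible if and only if \eqref{eq:theta} holds.
\end{Theorem}

The B-spline of degree $m$ has rank $m+1$. Sun \cite{Sun2} noticed that for $m=1$ linear recovery of $|f|^2$ needs no more samples than sign retrieval of real splines, namely two per unit length. The same happens for the Gaussian \cite{Gr}. These are essentially the only cases.

\begin{Theorem}\label{thm:two}
Let $\phi$ be as in Theorem~\ref{thm:density}, and suppose that its integer shifts have no common zero. Then $r(\phi)\ge2$.
Equality holds if and only if $\phi=\sum_{n\in\bbZ}b_n\psi(\cdot-n)$, where $(b_n)$ is a real exponentially decaying sequence and $\psi$ is a continuous real function of one of the following two types.
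\begin{enumerate}
\item[(a)] $\psi$ has compact support and $\psi(x)\psi(x+l)\equiv0$ for all integers $l\ge2$.
\item[(b)] $\psi(x)=\exp(-\sigma x^2+\beta_1(x)x+\beta_0(x))$, where $\sigma>0$ and $\beta_0,\beta_1$ are continuous, real and $1$-periodic.
\end{enumerate}
\end{Theorem}

The hyperbolic secant belongs to type (b), by the formula of Janssen and Strohmer for its Zak transform \cite{JS}. The decay hypothesis cannot be dropped, since the sinc function also has rank two.

Theorem~\ref{thm:main} is an inverse theorem of Freiman type: a space whose square is small must have algebraic structure. For finite-dimensional subspaces $S$ of a field with $\dim S^2\le3\dim S-4$, such a theorem is due to Couvreur and Z\'emor \cite{CZ}. Here the doubling constant is arbitrary and zero divisors are allowed.

In the Zak domain, \eqref{eq:lin} becomes an addition theorem of the kind introduced by Buchstaber and Krichever \cite{BK}. They constructed solutions from Baker--Akhiezer and theta functions, and solved the equations with few terms in the analytic category. The analytic three-term equation, which we meet in Section~4, was solved in elliptic functions by Bruschi and Calogero \cite{BC}; see also \cite{BB}.
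Our problem is different, since we must describe an infinite family of measurable solutions, with any number of terms, up to finitely many arbitrary functions.
We borrow from the theory of integrable systems the idea that the class of a moving divisor should travel along a straight line in a Picard variety. The use of fibers is standard for shift-invariant spaces \cite{BDR}, and Theorem~\ref{thm:density}(i) is a density condition of Landau type, cf.\ \cite{AG}.

Section~2 describes the families of functions which satisfy an addition theorem of finite rank. Theorems~\ref{thm:main} and~\ref{thm:density} are proved in Section~3, and Theorem~\ref{thm:two} in Section~4.

\section{Families of Functions of Finite Rank}

For $F\in L^2(\bbT^d)$ and $s\in\bbT^d$, put
\[
 h_{F,s}(\xi)=F(\xi)F(s-\xi).
\]
For a family $\calF\subset L^2(\bbT^d)$, let $\calH_s=\Lspan\{h_{F,s}:\,F\in\calF\}\subset L^1(\bbT^d)$. We call $\sup_s\dim\calH_s$ the rank of $\calF$.
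Throughout this section, $\calF$ is a nonempty family of finite rank $r$ whose members are nonzero almost everywhere. All functions are represented by Borel functions.

The plan is to parametrize $\calF$ by projective varieties, to show that the equation $F(\xi)=0$ defines a divisor $D_\xi$ on each of them, and to show that the class of $D_\xi$ is an affine function of $\xi$.

\subsection{Preliminaries}
We use the following standard facts, see \cite{BL,Hi,Kl} for (F1)--(F3) and \cite[Theorems 15.1 and 18.10]{Ke} for (F4).
\begin{enumerate}
\item[(F1)] Every irreducible complex projective variety $X'$ has a smooth projective model $X\to X'$ which is an isomorphism over the smooth locus $X'_{\rm reg}$.
\item[(F2)] The effective divisors of bounded degree on a smooth projective variety $X$ form a compact metrizable space, in which convergence is convergence of currents. Addition and the class map to $\Pic(X)$ are continuous. The group $\Pic(X)$ is the product of the abelian variety $\Pic^0(X)$ and a finitely generated discrete group.
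\item[(F3)] Every abelian variety is the image under an isogeny of some $A=\bbC^g/(\bbZ^g+\tau\bbZ^g)$. If $\Theta_u$ is the line bundle on $A$ with section $\theta(\cdot+u)$, then $u\mapsto\Theta_u\otimes\Theta_0^{-1}$ identifies $A$ with $\Pic^0(A)$. Every homomorphism of abelian varieties $\Pic^0(A)\to\Pic^0(X)$ is the pullback by a morphism $X\to A$. Every morphism $\bbP^1\to A$ is constant.
\item[(F4)] A continuous injection between Polish spaces has a Borel image and a Borel inverse. A Borel set with countable sections in a product of Polish spaces is a countable disjoint union of Borel graphs.
\end{enumerate}

For $\epsilon\in\{0,1\}^g$, let $\vartheta_\epsilon(w)=\sum_{k\in\bbZ^g+\epsilon/2}e^{2\pi ik^t\tau k+4\pi ik^tw}$. Multiplying the series gives the addition formula
\begin{equation}\label{eq:add}
 \theta(w+u)\theta(w-u)=\sum_\epsilon\vartheta_\epsilon(w)\vartheta_\epsilon(u).
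\end{equation}
The functions $\vartheta_\epsilon$ are linearly independent, and by \eqref{eq:add} they have no common zero.

We also need a version of Cauchy's equation.

\begin{Lemma}\label{lem:cauchy}
Let $\Omega\subset\bbR^d$ be open and convex, and let $u:\Omega\to\bbC$ be measurable. Suppose that
\[
 u(\xi+t)u(\eta)=u(\xi)u(\eta+t)
\]
for almost all $(\xi,\eta,t)$ for which the four arguments lie in $\Omega$. Then $u(\xi)=Ce^{\alpha\cdot\xi}$ a.e., for some $C\in\bbC$ and $\alpha\in\bbC^d$.
\end{Lemma}

\begin{proof}
We may assume that $u$ is not zero a.e. First let $u$ be bounded. Take $\chi\in C_c^\infty(\Omega)$ with $\int u\chi=1$. Integrating against $\chi(\eta)$ gives $u(\xi+t)=m(t)u(\xi)$ for small $t$, where $m(t)=\int u(\eta+t)\chi(\eta)\,d\eta$ is smooth. Hence $\nabla u=\nabla m(0)\,u$ in the sense of distributions, and the conclusion follows.

In general, $u/|u|$, extended by zero, is a bounded solution. Hence it is an exponential and $u\ne0$ a.e. The function $|u|^i$ is also a bounded solution, so there is a real affine function $\ell$ with $k:=\log|u|-\ell\in2\pi\bbZ$ a.e. Finally $e^{i\sqrt2k}$ is a bounded solution with countably many values. It is therefore constant, and so is $k$.
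\end{proof}

\subsection{An Algebraic Parametrization}
Fix $t_*\in\bbT^d$ such that translation by $t_*$ is ergodic. For $F\in\calF$, put
\[
 p_F(\xi)=F(\xi)F(-\xi),\qquad q_F(\xi)=F(\xi+t_*)F(-\xi).
\]
Since $p_F\in\calH_0$ and $q_F(\cdot-t_*)\in\calH_{t_*}$, the pairs $(p_F,q_F)$ span a finite-dimensional space $\calB$. Let $z_F\in\bbP(\calB)$ be the point defined by $(p_F,q_F)$.

In the next two lemmas, $X'\subset\bbP(\calB)$ is an irreducible closed subvariety in which the points $z_F\in X'$ are Zariski dense, and $X\to X'$ is as in (F1). We identify $X'_{\rm reg}$ with an open subset of $X$. We fix $F_0\in\calF$ with $z_0:=z_{F_0}\in X'_{\rm reg}$.

\begin{Lemma}\label{lem:forms}
There are homogeneous polynomials $H_{\xi,\eta}=H_{\eta,\xi}$ of degree $2r$ on $\calB$, Borel in $(\xi,\eta)\in\bbT^d\times\bbT^d$ and nonzero at $z_0$, with the following property. If $z_F\in X'_{\rm reg}$, then for almost all $(\xi,\eta,t)$ the rational function
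\[
 R_{\xi,\eta,t}=H_{\xi+t,\eta}/H_{\xi,\eta+t}
\]
on $X$ is regular at $z_F$, and
\begin{equation}\label{eq:R}
 R_{\xi,\eta,t}(z_F)=\frac{F(\xi+t)F(\eta)}{F(\xi)F(\eta+t)}.
\end{equation}
\end{Lemma}

\begin{proof}
Fix $s\in\bbT^d$. For $(p,q)\in\calB$, define a linear map on $\calH_s$ by
\[
 (\Lambda_{p,q}h)(\xi)=h(\xi+t_*)\,p(\xi)\,q(s-t_*-\xi)-h(\xi)\,q(\xi)\,p(s-t_*-\xi).
\]
These maps are quadratic in $(p,q)$, and take values in one finite-dimensional space $\mathcal K_s$ of measurable functions.
For $(p,q)=(p_F,q_F)$, the equation $\Lambda_{p,q}h=0$ says that $h/h_{F,s}$ is invariant under translation by $t_*$. By ergodicity, the kernel is then $\bbC h_{F,s}$.

Having a nonzero kernel is a closed condition, so the kernel is nonzero at every point of $X'$. It is one-dimensional on a Zariski open set $X'_s$ which contains all the points $z_F\in X'$. Thus it defines a morphism
\[
 K_s:X'_s\to\bbP(\calH_s),\qquad K_s(z_F)=[h_{F,s}].
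\]

Let $n=\dim\calH_s$. Choose a basis $e_1,\dots,e_n$ of $\calH_s$ consisting of functions $h_{G,s}$ with $G\in\calF$. Choose linear functionals $\ell_1,\dots,\ell_{n-1}$ on $\mathcal K_s$ such that the matrix $[\ell_k(\Lambda_{p,q}e_j)]$ has rank $n-1$ at $z_0$. Let $C_1,\dots,C_n$ be its signed maximal minors, multiplied by a power of a fixed linear form which is nonzero at $z_0$, so as to have degree $2r$. By Cramer's rule, $K_s=[\sum_jC_je_j]$ in a Zariski neighborhood of $z_0$. Put
\[
 H_{\xi,s-\xi}=\sum_{j=1}^ne_j(\xi)\,C_j .
\]
Since $e_j(s-\xi)=e_j(\xi)$, the family $H$ is symmetric.

The choices can be made in a Borel way. Indeed, the functions $G$ can be taken from a countable $L^2$-dense subset of $\calF$. The functionals can be taken of the form $u\mapsto\int_Iu\,\omega_s$, where $I$ is a box with rational vertices, $\omega_s=(1+\sum|u_\iota|)^{-1}$, and the $u_\iota\in\mathcal K_s$ are the coefficients of the quadratic maps $(p,q)\mapsto\Lambda_{p,q}e_j$. So there are countably many candidates, each valid on a Borel set of $s$, and we take the first valid one. The coordinates of each $h_{F,s}$ in the chosen basis are then Borel in $s$ as well.

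For $s=\xi+\eta+t$, the function $R_{\xi,\eta,t}$ is the composition of $K_s$ with
\[
 \Big[\sum_j c_je_j\Big]\mapsto\frac{\sum_jc_je_j(\xi+t)}{\sum_jc_je_j(\xi)}.
\]
Since $h_{F,s}\ne0$ a.e., Fubini's theorem gives the regularity at $z_F$ and \eqref{eq:R}. In the same way $H_{\xi,\eta}(z_0)\ne0$ a.e. We redefine $H$ on the remaining symmetric null set.
\end{proof}

Next we split the divisor of $R_{\xi,\eta,t}$ in the same way as the right-hand side of \eqref{eq:R}. The proof adapts the usual averaging argument for cocycles. Let
\[
 \Delta=\{(\xi,\eta,t)\in\bbR^{3d}:\ \xi,\ \eta,\ \xi+t,\ \eta+t\in Q\}.
\]

\begin{Lemma}\label{lem:div}
There is a measurable family $D_\xi$, $\xi\in Q$, of effective divisors of bounded degree on $X$ such that $z_0\notin\supp D_\xi$ and
\begin{equation}\label{eq:div}
 \dv R_{\xi,\eta,t}=D_{\xi+t}+D_\eta-D_\xi-D_{\eta+t}\quad\text{for a.e. }(\xi,\eta,t)\in\Delta.
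\end{equation}
Moreover, there is a continuous homomorphism $\lambda:\bbR^d\to\Pic^0(X)$ such that $[D_\xi]-\lambda(\xi)$ is constant almost everywhere.
\end{Lemma}

\begin{proof}
Let $E_{\xi,\eta}$ be the divisor of $H_{\xi,\eta}$ on $X$. These divisors all have the same degree $K$ in a fixed projective embedding of $X$. For a prime divisor $P$, put
\[
 \mu_\xi(P)=\int_{\bbT^d}\ord_PE_{\xi,\zeta}\,d\zeta .
\]
Then $\mu_\xi(P)=0$ if $z_0\in P$, and
\begin{equation}\label{eq:mass}
 \mu_\xi(P)\ge0,\qquad\sum_P\mu_\xi(P)\deg P\le K .
\end{equation}

Applying \eqref{eq:R} at a countable Zariski dense set of points $z_F$, we get
\[
 R_{\xi,\eta,t}\,R_{\eta,\zeta,t}\,R_{\zeta,\xi,t}=1
\]
for almost all $(\xi,\eta,\zeta,t)$. Take divisors and integrate in $\zeta$. For almost all $(\xi,\eta,t)$ we obtain, simultaneously for all $P$,
\begin{equation}\label{eq:mu}
 \ord_PR_{\xi,\eta,t}=\mu_{\xi+t}(P)+\mu_\eta(P)-\mu_\xi(P)-\mu_{\eta+t}(P).
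\end{equation}
It remains to correct the numbers $\mu_\xi(P)$ to integers. Call $P$ \emph{fixed} if $\int\mu_\xi(P)\,d\xi>0$. By \eqref{eq:mass}, there are at most countably many fixed primes. There are two cases.

(i) $P$ is not fixed.
Let $\xi$ be such that \eqref{eq:mu} holds for almost all $(\eta,t)$. This excludes a null set which does not depend on $P$. We can choose $(\eta,t)$ so that, in addition, $\mu_{\xi+t}(P)=\mu_\eta(P)=\mu_{\eta+t}(P)=0$. Hence $\mu_\xi(P)$ is an integer. We put $k_P=0$ and $c_P=0$.

(ii) $P$ is fixed.
By \eqref{eq:mu}, Lemma~\ref{lem:cauchy} applies to the periodic function $e^{2\pi i\mu_\xi(P)}$ on $\bbR^d$. Hence
\[
 \mu_\xi(P)\equiv k_P\cdot\xi+c_P\pmod 1\quad\text{a.e.},
\]
where $k_P\in\bbZ^d$. If $k_P=0$, take $c_P\in[0,1)$. If $k_P\ne0$, take $c_P$ so that $k_P\cdot\xi+c_P\le0$ on $Q$. In the latter case $\int\mu_\xi(P)\,d\xi\ge1/2$, because $\mu_\xi(P)$ is at least its fractional part. So $k_P\ne0$ for at most $2K$ primes.

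Now define
\[
 D_\xi=\sum_P\big(\mu_\xi(P)-k_P\cdot\xi-c_P\big)P .
\]
For almost every $\xi\in Q$, all coefficients are nonnegative integers, and we set $D_\xi=0$ for the other $\xi$. The degree is bounded by \eqref{eq:mass}, and no component contains $z_0$. The affine terms cancel in \eqref{eq:mu}, which proves \eqref{eq:div}.
By (F2), the primes form a Borel set and $(E,P)\mapsto\ord_PE$ is Borel. Hence $\mu_\xi(P)$ is Borel in $(\xi,P)$. By (F4), the components of $D_\xi$ can be enumerated by Borel maps, so the family is measurable.

By \eqref{eq:div}, $[D_{\xi+t}]+[D_\eta]=[D_\xi]+[D_{\eta+t}]$ a.e.\ on $\Delta$. We apply Lemma~\ref{lem:cauchy} to $\chi([D_\xi])$, where $\chi$ runs through the coordinate characters of the real torus $\Pic^0(X)$ and through finitely many characters which separate the points of the discrete factor. The latter give exponentials with countably many values, that is, constants. The former give the homomorphism $\lambda$.
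\end{proof}

\subsection{The Structure Theorem}
Given $\theta$, $v$, $w_j$ and $b_j$ as in Theorem~\ref{thm:main}, we define finite-dimensional spaces of measurable functions on $Q$ by
\[
 \Sigma_w=\Lspan\{b_j(\xi)\,\theta(w+w_j+v\xi):\,1\le j\le p\},\qquad w\in\bbC^g.
\]

\begin{Theorem}\label{thm:family}
Let $\calF\subset L^2(\bbT^d)$ have finite rank, and let its members be nonzero almost everywhere. Then $\theta$, $v$, $w_j$ and $b_j$ can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] Every $F\in\calF$ belongs to $e^{\alpha\cdot\xi}\,\Sigma_w$ for some $\alpha\in\bbC^d$ and $w\in\bbC^g$.
\item[(ii)] The same is true for every $F\in L^2(\bbT^d)$ such that, for some $G\in\calF$, we have $F+cG\in\calF$ for infinitely many $c\in\bbC$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Step 1. A finite stratification.}
In the situation of Lemma~\ref{lem:div}, let $Y$ be the set of $z\in X$ which lie in $\supp D_\xi$ for almost every $\xi$. Almost every $D_\xi$ contains a given countable Zariski dense subset of $Y$, and hence the closure of $Y$. So $Y$ is Zariski closed. The open set $U=X'_{\rm reg}\setminus Y$ contains $z_0$, and is therefore dense in $X'$.

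We apply this construction to each irreducible component of the Zariski closure of $\{z_F:\,F\in\calF\}$. The points $z_F$ outside the resulting sets $U$ have a closure of smaller dimension, and we repeat the construction with its components. We end with finitely many triples $(X_\nu,U_\nu,\lambda_\nu)$ such that the sets $U_\nu$ contain all the points $z_F$.

By (F3), there is a surjective homomorphism from some $A=\bbC^g/(\bbZ^g+\tau\bbZ^g)$, $g\ge1$, onto $\prod_\nu\Pic^0(X_\nu)$. The homomorphism $(\lambda_\nu)_\nu$ lifts to a real-linear map $v:\bbR^d\to\bbC^g$. Again by (F3), there are morphisms $\gamma_\nu:X_\nu\to A$ with $\lambda_\nu(\xi)=\gamma_\nu^*(\Theta_{v\xi}\otimes\Theta_0^{-1})$.

\emph{Step 2. Recovering $F$ from the divisors.}
Fix $\nu$ and drop it from the notation. By Lemma~\ref{lem:div}, there is a line bundle $L$ on $X$ such that
\[
 \mathcal O(D_\xi)\cong L\otimes\gamma^*\Theta_{v\xi}\quad\text{for a.e. }\xi\in Q.
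\]
Let $\tilde X$ be the complex manifold of triples $\tilde z=(z,\ell,w)$, where $z\in X$, $\ell$ is a nonzero linear functional on $L_z$, and $w\in\bbC^g$ lies over $\gamma(z)$. The sections of $L\otimes\gamma^*\Theta_u$ are the holomorphic functions $T$ on $\tilde X$ which are linear in $\ell$ and satisfy
\begin{equation}\label{eq:mult}
 T(z,\ell,w+m+\tau n)=e^{-\pi in^t\tau n-2\pi in^t(w+u)}\,T(z,\ell,w),\quad m,n\in\bbZ^g.
\end{equation}

Fix $\tilde z_0$ over $z_0$. For $u=v\xi$, let $T_\xi$ be the section with divisor $D_\xi$ and $T_\xi(\tilde z_0)=F_0(\xi)$.
It depends measurably on $\xi$. Indeed, the pairs $(u,T)$ in which $T$ is a section with $T(\tilde z_0)=1$ form a closed subset of $\bbC^g\times\mathcal O(\tilde X)$. On this set the map $(u,T)\mapsto(u,\dv T)$ is continuous and injective, so (F4) applies.

By \eqref{eq:mult}, $T_{\xi+t}T_\eta/(T_\xi T_{\eta+t})$ is a rational function on $X$. By \eqref{eq:div} and \eqref{eq:R}, it has the same divisor as $R_{\xi,\eta,t}$ and the same value at $z_0$. Hence
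\[
 T_{\xi+t}T_\eta=R_{\xi,\eta,t}\,T_\xi T_{\eta+t}\quad\text{for a.e. }(\xi,\eta,t)\in\Delta .
\]
Let $z_F\in U$, and let $\tilde z=(z_F,\ell,w)$ be any point over $z_F$. Evaluating at $\tilde z$ and using \eqref{eq:R}, we see that $T_\xi(\tilde z)/F(\xi)$ satisfies the hypothesis of Lemma~\ref{lem:cauchy} on $Q$. It is not zero a.e., since $z_F\notin Y$. Therefore
\begin{equation}\label{eq:FT}
 F(\xi)=Ce^{\alpha\cdot\xi}\,T_\xi(\tilde z)\quad\text{for a.e. }\xi\in Q.
\end{equation}

\emph{Step 3. Expansion in theta functions.}
Choose $u_1,\dots,u_{2^g}\in\bbC^g$ such that the matrix $[\vartheta_\epsilon(u_k+v\xi)]$ is invertible at $\xi=0$. By analyticity, it is invertible for almost every $\xi$. Solving \eqref{eq:add}, we get measurable functions $c_{\epsilon,k}$ with
\begin{equation}\label{eq:inv}
 \vartheta_\epsilon(w)=\sum_kc_{\epsilon,k}(\xi)\,\theta(w-u_k-v\xi)\,\theta(w+u_k+v\xi).
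\end{equation}
By \eqref{eq:mult}, $T_\xi(\tilde z)\theta(w-u_k-v\xi)$ is a section of $L\otimes\gamma^*(\Theta_0\otimes\Theta_{-u_k})$. This bundle does not depend on $\xi$, and its space of sections has a finite basis $\{\sigma_{k,j}\}_j$. Thus
\[
 T_\xi(\tilde z)\,\theta(w-u_k-v\xi)=\sum_j\sigma_{k,j}(\tilde z)\,\beta_{k,j}(\xi)
\]
with measurable $\beta_{k,j}$. Multiplying \eqref{eq:inv} by $T_\xi(\tilde z)$ gives
\[
 \vartheta_\epsilon(w)\,T_\xi(\tilde z)=\sum_{k,j}\sigma_{k,j}(\tilde z)\,c_{\epsilon,k}(\xi)\beta_{k,j}(\xi)\,\theta(w+u_k+v\xi).
\]
Let the pairs $(b_j,w_j)$ list all the pairs $(c_{\epsilon,k}\beta_{k,j},u_k)$, for all strata. Since $\vartheta_\epsilon(w)\ne0$ for some $\epsilon$, (i) follows from \eqref{eq:FT}. Note that if $z_F\in U_\nu$, then $w$ can be any point over $\gamma_\nu(z_F)$.

\emph{Step 4. Proof of} (ii).
The pair $(p_{F+cG},q_{F+cG})$ is a polynomial in $c$ with values in $\calB$. It defines a morphism $\bbP^1\to\bbP(\calB)$, which sends infinitely many of the given $c$ into one set $U_\nu$. This morphism lifts to $X_\nu$, and its composition with $\gamma_\nu$ is constant by (F3). Hence there is a single $w$ such that
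\[
 e^{-\alpha(c)\cdot\xi}(F+cG)\in\Sigma_w
\]
for infinitely many $c$. If two of the vectors $\alpha(c)$ coincide, then (ii) follows by taking a linear combination.

Assume that they are all distinct. Since $\dim\Sigma_w<\infty$, we get a relation $P_1F+P_2G=0$, where $P_1\ne0$ and $P_2$ are finite sums of exponentials. Multiplying $\Sigma_w$ by $P_1/G$, we see that the exponential sums $e^{-\alpha(c)\cdot\xi}(cP_1-P_2)$ span a finite-dimensional space. So together they involve only finitely many exponents. But if $\beta$ is an exponent of $P_1$, then $\beta-\alpha(c)$ occurs for all $c$ with at most one exception. This contradiction completes the proof.
\end{proof}

\section{Linear Phaseless Sampling in Shift-Invariant Spaces}

Put $F_x=Z\phi(x,\cdot)$ and $h_{x,s}=h_{F_x,s}$. The Fourier series of $h_{x,s}$ is
\begin{equation}\label{eq:fourier}
 h_{x,s}(\xi)\sim\sum_{l\in\bbZ^d}Z\rho_l(x,s)\,e^{2\pi il\cdot\xi}.
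\end{equation}
Hence $r(\phi)$ is the rank of the family $\{F_x:\,x\in\bbR^d\}$. Note that $Z\rho_l(x,\cdot)$ is continuous, since $(\rho_l(x+n))_n\in\ell^1$.

\subsection{Characterization of the Generators}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=\{x_1,\dots,x_N\}\subset[0,1)^d$ and $E=\Gamma+\bbZ^d$. Formula \eqref{eq:lin} is equivalent to
\[
 \rho_l(x+n)=\sum_{j=1}^N\sum_{k\in\bbZ^d}S_{x_j+k}(x)\rho_l(x_j+k+n),\qquad l,n\in\bbZ^d.
\]
With $m_j(x,s)=\sum_kS_{x_j+k}(x)e^{-2\pi ik\cdot s}$, this reads
\begin{equation}\label{eq:zak}
 Z\rho_l(x,s)=\sum_{j=1}^Nm_j(x,s)\,Z\rho_l(x_j,s)\quad\text{for all $l$ and a.e. $s$}.
\end{equation}
Thus $E$ is a linear sampling sequence if and only if, for every $x$, \eqref{eq:zak} has a solution with $m_j(x,\cdot)\in L^2(\bbT^d)$.

(i) $\Rightarrow$ (ii).
By \eqref{eq:zak}, each minor of order $N+1$ of $[Z\rho_l(x,s)]$ vanishes for almost every $s$. By continuity it vanishes for all $s$. So $r(\phi)\le N$.

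(ii) $\Rightarrow$ (iii).
Since $\phi$ is real, $|F_x|^2=h_{x,0}$. Hence the functions $|F_x|^2$ with $F_x$ continuous span a finite-dimensional space of continuous functions. Its unit sphere is equicontinuous. So there is an integer $J$ such that no nonzero continuous $F_x$ vanishes on a whole coset of $J^{-1}\bbZ^d$.

Let $\{t_j\}$ list $J^{-1}\bbZ^d/\bbZ^d$. Let $\calF$ consist of those functions
\[
 \sum_jc_jF_x(\cdot+t_j),\qquad x\in\bbR^d,\ c_j\in\bbC,
\]
which are nonzero almost everywhere. Since
\[
 F_x(\xi+t_j)F_x(s-\xi+t_k)=h_{x,s+t_j+t_k}(\xi+t_j),
\]
the rank of $\calF$ is at most $J^{2d}r(\phi)$. We apply Theorem~\ref{thm:family} to $\calF$.

If $F_x=0$, take $a_j(x)=0$. If $F_x\ne0$ a.e., then $F_x\in\calF$, and Theorem~\ref{thm:family}(i) gives \eqref{eq:theta}. In the remaining case $F_x$ is continuous and not identically zero. By the choice of $J$ and Fubini's theorem, $G=\sum_jc_jF_x(\cdot+t_j)$ belongs to $\calF$ for almost every $(c_j)$. For such a $G$, we have $F_x+cG\in\calF$ for all but countably many $c$. Now Theorem~\ref{thm:family}(ii) gives \eqref{eq:theta}.

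(iii) $\Rightarrow$ (i).
For $y\in\bbC^d$, put
\[
 G_{j,k,\epsilon}(x,y)=e^{\alpha(x)\cdot y}a_j(x)a_k(x)\,\vartheta_\epsilon\Big(w(x)+\frac{w_j+w_k+vy}2\Big).
\]
By \eqref{eq:theta} and \eqref{eq:add}, for $\xi,\eta$ outside a null subset of $Q$,
\[
 F_x(\xi)F_x(\eta)=\sum_{j,k,\epsilon}G_{j,k,\epsilon}(x,\xi+\eta)\,b_j(\xi)b_k(\eta)\,\vartheta_\epsilon\Big(\frac{w_j-w_k+v(\xi-\eta)}2\Big).
\]
If $s\in Q$ and $\xi+\eta\equiv s$ modulo $\bbZ^d$, then $\xi+\eta=s+e$ with $e\in\{0,1\}^d$. Let $\mathbf G(x,s)$ be the finite vector with entries $G_{j,k,\epsilon}(x,s+e)$. It is entire in $s$, and $h_{x,s}$ is the image of $\mathbf G(x,s)$ under a linear map which depends on $s$ but not on $x$.

The ring of germs of holomorphic functions along the cube $[0,1]^d\subset\bbC^d$ is Noetherian \cite{Fr}. Hence the module generated by the vectors $\mathbf G(x,\cdot)$, $x\in[0,1)^d$, is generated by finitely many of them, say those with $x=x_1,\dots,x_N$. It follows that
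\[
 h_{x,s}=\sum_{j=1}^Nm_j(x,s)\,h_{x_j,s},\qquad x\in[0,1)^d,\ s\in Q,
\]
where each $m_j(x,\cdot)$ is bounded and continuous on $Q$. Since $h_{x+k,s}=e^{-2\pi ik\cdot s}h_{x,s}$ for $k\in\bbZ^d$, such a relation holds for every $x$. By \eqref{eq:fourier}, this is \eqref{eq:zak}.
\end{proof}

\subsection{The Critical Density and the Reconstruction Formula}
Now let $d=1$ and let $\phi$ be as in Theorem~\ref{thm:density}. The functions $Z\rho_l(x,\cdot)$ are holomorphic in a fixed strip around $\bbR$.
For every positive integer $r\le r(\phi)$, there are $x_1,\dots,x_r\in[0,1)$ and $l_1,\dots,l_r\in\bbZ$ such that the determinant of
\[
 M(s)=\big[Z\rho_{l_k}(x_j,s)\big]_{1\le j,k\le r}
\]
is not identically zero. Let $s_1,\dots,s_q$ be its real zeros modulo $1$, and let $K\ge1$ bound their multiplicities.

\begin{proof}[Proof of Theorem~\ref{thm:density}(i)]
For $c=(c_{k,n})\in\bbC^{rN}$ with $\|c\|_2=1$, put
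\[
 h=\sum_{k=1}^r\sum_{n=0}^{N-1}c_{k,n}\rho_{l_k}(\cdot-n),\qquad
 \hat c(s)=\Big(\sum_nc_{k,n}e^{2\pi ins}\Big)_{1\le k\le r}.
\]
Below, the positive constants $C_j$ do not depend on $c$ or $N$. We have
\begin{equation}\label{eq:tail}
 |h(x)|\le C_1e^{-\delta\operatorname{dist}(x,[0,N])}.
\end{equation}
The least singular value of $M(s)$ is at least $C_2N^{-K}$ outside a subset of $[0,1]$ of measure $1/(2N)$. Since $|\hat c(s)|^2\le N$, that subset carries at most half of $\int_0^1|\hat c|^2=1$. As $(Zh(x_j,s))_j=M(s)\hat c(s)$, Parseval's identity gives
\[
 \sum_{j,n}|h(x_j+n)|^2\ge\tfrac12C_2^2N^{-2K}.
\]
By \eqref{eq:tail}, $\sum_{j,n}|h(x_j+n)|\le C_3N$. Therefore $\|h\|_\infty\ge C_4N^{-2K-1}$.

Suppose that $E$ has fewer than $rN$ points in $[-\sqrt N,N+\sqrt N]$. Then we can choose $c$ so that $h$ vanishes at all of them. Since $h$ is in the span of $|W(\phi)|^2$, stability and \eqref{eq:tail} give
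\[
 \|h\|_\infty\le C_5\sup_E|h|\le C_1C_5e^{-\delta\sqrt N},
\]
which is impossible for large $N$. The argument applies with the same constants to every integer translate of $E$. Hence $D^-(E)\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}(ii)]
Take $r=r(\phi)$, and let $\Psi(x,s)$ be the row vector $(Z\rho_{l_k}(x,s))_{1\le k\le r}$. Let $\mathbf j(x)$ be the vector of all derivatives of $\Psi(x,\cdot)$ of order less than $K$ at $s_1,\dots,s_q$. Choose a finite set $\Gamma_1\subset\bbR$ such that $\{\mathbf j(y):\,y\in\Gamma_1\}$ is a basis of $\Lspan\{\mathbf j(x):\,x\in\bbR\}$. Then $\mathbf j(x)=\sum_{y\in\Gamma_1}c_y(x)\mathbf j(y)$ with continuous functions $c_y$. Define
\[
 (m_1(x,s),\dots,m_r(x,s))=\Big(\Psi(x,s)-\sum_{y\in\Gamma_1}c_y(x)\Psi(y,s)\Big)M(s)^{-1}.
\]
The expression in parentheses vanishes to order $K$ at $s_1,\dots,s_q$. Hence the $m_j(x,\cdot)$ are holomorphic and periodic on a closed strip in which $\det M$ has only real zeros.

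Fix an integer $N\ge1$. By the maximum principle, these functions are bounded on the strip uniformly for $x\in[0,N]$. So the coefficients in $m_j(x,s)=\sum_kS_{j,k}(x)e^{-2\pi iks}$ decay exponentially in $k$, uniformly for such $x$.

By construction,
\[
 Z\rho_l(x,s)=\sum_{y\in\Gamma_1}c_y(x)Z\rho_l(y,s)+\sum_{j=1}^rm_j(x,s)Z\rho_l(x_j,s)
\]
for $l=l_1,\dots,l_r$. When $s$ is real and $\det M(s)\ne0$, every column of $[Z\rho_l(x,s)]$ is a combination of these $r$ columns. So the identity holds for all $l$. Comparing Fourier coefficients, we obtain
\begin{equation}\label{eq:rec}
 |f(x)|^2=\sum_{y\in\Gamma_1}c_y(x)|f(y)|^2+\sum_{j=1}^r\sum_{k\in\bbZ}S_{j,k}(x)|f(x_j+k)|^2
\end{equation}
for $f\in W(\phi)$ and $x\in[0,N)$. Translating by multiples of $N$, we get a formula on $\bbR$ with exponentially decaying $S_\lambda$, which uses the sequence
\[
 E=(\{x_1,\dots,x_r\}+\bbZ)\cup(\Gamma_1+N\bbZ).
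\]
Its density is at most $r+\#\Gamma_1/N$, and $N$ is arbitrary.
\end{proof}

By dominated convergence, \eqref{eq:rec} remains true for all $f=\sum c_n\phi(\cdot-n)$ with bounded coefficients.

\begin{Remark}\upshape
For the B-spline of degree $m$, every nonzero $\rho_l$ is a shift of one of $\rho_0,\dots,\rho_m$. So the rank is at most $m+1$. If it were smaller, $Z\rho_0,\dots,Z\rho_m$ would be linearly dependent over the trigonometric polynomials in $s$. This would give a finite linear relation among the shifts of $\rho_0,\dots,\rho_m$. Its translates would bound the dimension of the span of $|W(\phi)|^2$ on $[0,k]$ by $mk+O(1)$. But this dimension is $(m+1)k+m$ by \cite[Lemma 3.2]{Sun2}. Hence the rank is $m+1$.

For $\phi(x)=e^{-x^4}$, Example~\ref{ex:1} shows that the continuous functions $e^{2l^4}Z\rho_{2l}(\cdot,0)$ converge pointwise to the indicator function of $\bbZ$. They cannot lie in a finite-dimensional space of continuous functions, so $r(\phi)=\infty$.
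\end{Remark}

\section{Generators with Critical Density Two}

Let $\phi$ be as in Theorem~\ref{thm:two}. The functions $F_x=Z\phi(x,\cdot)$ are holomorphic and $1$-periodic in a fixed strip, and none of them is identically zero. They depend continuously on $x$, and $F_{x+1}=e^{-2\pi i\xi}F_x$. Consider the meromorphic functions
\[
 u_x=\big(\log(F_x/F_0)\big)''.
\]
The function $u_x$ determines $F_x$ up to a factor $Ce^{2\pi ij\xi}$ with $j\in\bbZ$. The path $x\mapsto\bbC F_x$ in the projective space of $L^2(\bbT)$ is continuous and not constant, so its image is uncountable. Hence \emph{there are infinitely many distinct functions $u_x$}.

The next lemma is in the spirit of \cite{BB,BC}. We give a direct proof, since we need one set of invariants for the whole family.

\begin{Lemma}\label{lem:two}
We have $r(\phi)\ge2$. If $r(\phi)=2$, then $F_x=BG_x$ for all $x$, where $B$ is holomorphic and $1$-periodic in the strip, and one of the following holds:
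\begin{align}
 G_x(\xi)&=e^{2\pi ij_x\xi}\big(C_x+C'_xe^{2\pi ik\xi}\big)&&\text{for all }x,\label{eq:trig}\\
 G_x(\xi)&=C_xe^{2\pi ij_x\xi}\,\theta(k\xi+w_x;\tau)&&\text{for all }x.\label{eq:ell}
\end{align}
Here $j_x\in\bbZ$, while the integer $k\ge1$ and the number $\tau$ do not depend on $x$. Moreover, for every $x$ there is some $y$ such that $G_x$ and $G_y$ have no common zero in $\bbC$.
\end{Lemma}

\begin{proof}
Let $s$ be real with $F_0(s)F_x(s)\ne0$. Near $t=0$, the function $h_{x,2s}(s+t)/h_{0,2s}(s+t)$ is a nonzero multiple of
\[
 \Phi_x(s,t)=\exp\Big(u_x(s)t^2+\frac{u_x''(s)}{12}t^4+\frac{u_x^{(4)}(s)}{360}t^6+\cdots\Big).
\]
If $r(\phi)\le1$, then $\Phi_x=\Phi_0=1$ and all $u_x$ vanish, which is impossible.

Let $r(\phi)=2$, and fix $y$ with $u_y\not\equiv0$. For all real $s$ outside a discrete set, $\Phi_x(s,\cdot)$ is a combination of $1$ and $\Phi_y(s,\cdot)$. Hence
\[
 \Phi_x=1+u_x\,\frac{\Phi_y-1}{u_y}=1+u_x\,(t^2+\kappa t^4+\nu t^6+\cdots),
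\]
where $\kappa$ and $\nu$ are periodic meromorphic functions of $s$ which do not depend on $x$. The coefficients of $t^4$ and $t^6$ show that each $u=u_x$ satisfies
\[
 u''=12\kappa u-6u^2,\qquad u^{(4)}+30uu''+60u^3=360\nu u .
\]
Substituting the first equation into the second, we get
\[
 u'^2-2\kappa'u'+4u^3-12\kappa u^2=(\kappa''+12\kappa^2-30\nu)\,u .
\]
For $U=U_x:=\kappa-u_x$, these equations become
\begin{equation}\label{eq:wp}
 U''=6U^2+c,\qquad U'^2=4U^3-g_2U-g_3,
\end{equation}
where
\[
 c=\kappa''-6\kappa^2,\qquad g_2=\kappa''+24\kappa^2-30\nu,\qquad g_3=4\kappa^3-\kappa'^2-g_2\kappa .
\]
Differentiating the second equation in \eqref{eq:wp} gives
\[
 (2c+g_2)U'+g_2'U+g_3'=0 .
\]
At a generic $s$, four distinct functions $U_x$ give four distinct points $(U_x(s),U_x'(s))$ on an irreducible plane cubic. Such points are not collinear. Hence $g_2$ and $g_3$ are constants, and $c=-g_2/2$.

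Consequently each $U_x$ is either a translate of the possibly degenerate Weierstrass function $\wp(\cdot\,;g_2,g_3)$, or a constant equal to the multiple root of the cubic. Some $U_x$ is not constant, so $1$ is a period of $\wp$. There are two cases.

(i) The periods of $\wp$ are $k^{-1}\bbZ$. Then $\wp=e-(\log\sin\pi k\xi)''$, where $e$ is the double root. So $U_x=e-(\log P_x)''$, where $P_x$ is a nonzero combination of $1$ and $e^{2\pi ik\xi}$. This includes the constant solution.

(ii) The periods of $\wp$ are $k^{-1}(\bbZ+\tau\bbZ)$. Then $U_x=e-(\log P_x)''$, where $P_x=\theta(k\xi+w_x;\tau)$ and $e$ does not depend on $x$.

In both cases $u_x=U_0-U_x=(\log(P_x/P_0))''$. Put $B=F_0/P_0$. By periodicity, $G_x=F_x/B$ is a constant multiple of $e^{2\pi ij_x\xi}P_x$ with $j_x\in\bbZ$. If $U_x\ne U_y$, then $U_x$ and $U_y$ have no common pole, so $G_x$ and $G_y$ have no common zero. Since $B=F_x/G_x=F_y/G_y$, it also follows that $B$ has no poles in the strip.
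\end{proof}

\begin{proof}[Proof of the necessity of Theorem~\ref{thm:two}]
Let $r(\phi)=2$, and take $B$ and $G_x$ from Lemma~\ref{lem:two}. By the maximum principle, $G_x$ depends continuously on $x$, locally uniformly in the strip. Since $G_{x+1}=e^{-2\pi i\xi}G_x$, we have $G_x=Z\psi(x,\cdot)$ with the continuous function $\psi(x)=\int_0^1G_x(\xi)\,d\xi$. The Fourier coefficients $b_n$ of $B$ decay exponentially, and $\phi=\sum_nb_n\psi(\cdot-n)$.

The nonempty set $I_x=\{n\in\bbZ:\,\psi(x+n)\ne0\}$ lies in one residue class modulo $k$. By continuity this class is locally constant in $x$. Since $I_{x+1}=I_x-1$, we get $k=1$.

Suppose that \eqref{eq:trig} holds. Then $I_x$ consists of one integer or of two consecutive ones, so $\psi\,\psi(\cdot+l)=0$ for $l\ge2$. By continuity, the sets $I_x$, $0\le x\le1$, are uniformly bounded. Hence $\psi$ has compact support. If every $I_x$ had two elements, $I_x$ would be locally constant, contrary to $I_{x+1}=I_x-1$. So some $G_x$ is a monomial, and $(b_n)$ is a constant multiple of a real sequence. After rescaling, $(b_n)$ is real. Then $G_x=F_x/B$ has real Fourier coefficients, and $\psi$ is of type (a).

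Suppose that \eqref{eq:ell} holds. Then $\psi$ has no zeros and
\begin{equation}\label{eq:q}
 \psi(x+1)\psi(x-1)=q\,\psi(x)^2,\qquad q=e^{2\pi i\tau}.
\end{equation}
Put $\zeta_x=\psi(x+1)/\psi(x)$ and $z=e^{2\pi i\xi}$. Then
\[
 G_x=\psi(x)\sum_{n\in\bbZ}q^{n(n-1)/2}(\zeta_xz)^n .
\]
By Jacobi's triple product, the zeros of $G_x$ are the points $z=-q^j/\zeta_x$, $j\in\bbZ$.

Let $G^*$ denote the function whose Fourier coefficients are the conjugates of those of $G$. Since $F_x^*=F_x$, the quotient $G_x^*/G_x=B/B^*$ does not depend on $x$. So $G_x^*G_y=G_y^*G_x$ on $\bbC$. Choosing $y$ as in Lemma~\ref{lem:two}, we see that every zero of $G_x$ is a zero of $G_x^*$. Hence the set $\{-q^j/\zeta_x\}$ is invariant under conjugation. Its elements have distinct moduli, so they are all real. Thus $q$ and $\zeta_x$ are real.

Since $\zeta_x$ is continuous and nonzero and $\zeta_{x+1}=q\zeta_x$, we have $q=e^{-2\sigma}$ with $\sigma>0$. Rescale so that $\psi(0)=1$. Then $G_0$, and hence $B=F_0/G_0$, has real Fourier coefficients. It follows that $\psi$ is real, and therefore positive. By \eqref{eq:q}, the second difference with step $1$ of $\log\psi(x)+\sigma x^2$ vanishes. So $\psi$ is of type (b).
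\end{proof}

\begin{proof}[Proof of the sufficiency of Theorem~\ref{thm:two}]
Since $Z\phi(x,\xi)=B(\xi)Z\psi(x,\xi)$ with $B=\sum_nb_ne^{2\pi in\xi}$, we have $r(\phi)\le r(\psi)$.
For both types, every product $\psi\,\psi(\cdot+l)$ is a multiple of a shift of $\psi^2$ or of $\psi\,\psi(\cdot+1)$. This is clear for type (a), and for type (b) it follows from
\[
 \psi(x+n+1)\psi(x+m-1)=e^{-2\sigma(n-m+1)}\psi(x+n)\psi(x+m),\qquad m,n\in\bbZ .
\]
Hence $r(\psi)\le2$. Together with Lemma~\ref{lem:two}, this gives $r(\phi)=2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} A. Aldroubi and K. Gr\"ochenig, Beurling--Landau-type theorems for non-uniform sampling in shift invariant spline spaces, J. Fourier Anal. Appl. 6 (2000), 93--103.

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, On signal reconstruction without phase, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{BL} C. Birkenhake and H. Lange, Complex Abelian Varieties, 2nd ed., Springer, 2004.

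\bibitem{BDR} C. de Boor, R. DeVore and A. Ron, The structure of finitely generated shift-invariant spaces in $L_2(\bbR^d)$, J. Funct. Anal. 119 (1994), 37--78.

\bibitem{BB} H. W. Braden and V. M. Buchstaber, The general analytic solution of a functional equation of addition type, arXiv:funct-an/9508002.

\bibitem{BC} M. Bruschi and F. Calogero, General analytic solution of certain functional equations of addition type, SIAM J. Math. Anal. 21 (1990), 1019--1030.

\bibitem{BK} V. M. Buchstaber and I. M. Krichever, Vector addition theorems and Baker--Akhiezer functions, Teoret. Mat. Fiz. 94 (1993), 200--212.

\bibitem{CCD} J. Cahill, P. Casazza and I. Daubechies, Phase retrieval in infinite-dimensional Hilbert spaces, Trans. Amer. Math. Soc. Ser. B 3 (2016), 63--76.

\bibitem{CCSW} Y. Chen, C. Cheng, Q. Sun and H. Wang, Phase retrieval of real-valued signals in a shift-invariant space, arXiv:1603.01592.

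\bibitem{CW} Y. Chen and Y. Wang, Conjugate phase retrieval in a complex shift-invariant space, arXiv:2304.06206.

\bibitem{CJS} C. Cheng, J. Jiang and Q. Sun, Phaseless sampling and reconstruction of real-valued signals in shift-invariant spaces, J. Fourier Anal. Appl. 25 (2019), 1361--1394.

\bibitem{CZ} A. Couvreur and G. Z\'emor, Freiman's $3k-4$ theorem for function fields, arXiv:2408.00183.

\bibitem{Fr} J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, Invent. Math. 4 (1967), 118--138.

\bibitem{Gr} K. Gr\"ochenig, Phase-retrieval in shift-invariant spaces with Gaussian generator, arXiv:1911.11050.

\bibitem{Hi} H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, Ann. of Math. 79 (1964), 109--326.

\bibitem{JS} A. J. E. M. Janssen and T. Strohmer, Hyperbolic secants yield Gabor frames, Appl. Comput. Harmon. Anal. 12 (2002), 259--267.

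\bibitem{Ke} A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

\bibitem{Kl} S. L. Kleiman, The Picard scheme, in: Fundamental Algebraic Geometry, Amer. Math. Soc., 2005, 235--321.

\bibitem{Ro} J. L. Romero, Sign retrieval in shift-invariant spaces with totally positive generator, arXiv:2005.08678.

\bibitem{Sun1} W. Sun, Local and global phaseless sampling in real spline spaces, arXiv:1705.00836.

\bibitem{Sun2} W. Sun, Phaseless sampling and linear reconstruction of functions in spline spaces, arXiv:1709.04779.

\bibitem{Th} G. Thakur, Reconstruction of bandlimited functions from unsigned samples, J. Fourier Anal. Appl. 17 (2011), 720--732.

\end{thebibliography}

\end{document}
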